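# Relaxed Separation of All Comb and Domino Parity Inequalities in $n^{O(\sqrt n)}$ Time, and of Fixed-Rank Mod-$k$ Cuts in Subexponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Fleischer, Letchford and Lodi showed how to cut off, in polynomial time, any point that violates a simple comb inequality for the traveling salesman problem. No such algorithm is known for general combs in general support graphs, and finding a violated comb was recently proved NP-hard.

We study *relaxed separation*: when a point violates a member of a given class, the algorithm must return a violated valid inequality, which may lie outside the class. We give a deterministic relaxed separation algorithm for all comb and domino parity inequalities on $n$ cities that runs in $n^{O(\sqrt n)}$ time. It needs no assumption on the support graph or on the amount of violation. It also covers clique trees with a fixed number of handles and, for fixed $k$, every inequality derived from the subtour relaxation by a fixed number of mod-$k$ rounding steps.

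For any bounded integer program with $d$ variables and $N$ constraints, and fixed $k$ and $r$, we give a relaxed separation algorithm for all mod-$k$ cuts of rank at most $r$ that runs in $(d+N)^{O(d^{r/(r+1)})}$ time. Both algorithms yield linear programming bounds at least as strong as those of the classes they cover. All running times omit a factor polynomial in the encoding length of the input.

## 1 Introduction

The symmetric traveling salesman problem (STSP) asks for a cheapest Hamiltonian cycle, or *tour*, in the complete graph $(V,E)$ on $n$ vertices. For $S\subseteq V$, let $E(S)$ and $\delta(S)$ be the sets of edges with two ends and with one end in $S$. Let $E(S:T)$ be the set of edges between disjoint sets $S$ and $T$, and write $x(F)=\sum_{e\in F}x_e$. The incidence vectors of tours are the integer solutions of

$$
\begin{aligned}
x(\delta(v))&=2 && (v\in V), &&(1)\\
\sigma_S(x):=|S|-1-x(E(S))&\ge 0 && (\emptyset\ne S\subsetneq V), &&(2)\\
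x_e&\ge0 && (e\in E). &&(3)
\end{aligned}
$$

The real solutions form the *subtour polytope*. On it, $\sigma_S(x)=\sigma_{V-S}(x)=\frac12x(\delta(S))-1$.

The best known cutting planes for this relaxation are the comb inequalities [15]. Given a handle $H$ and an odd number $t\ge3$ of disjoint teeth $T_j$, each meeting both $H$ and $V-H$, the comb inequality is

$$x(\delta(H))+\sum_{j=1}^t x(\delta(T_j))\ge 3t+1 .$$

Domino parity (DP) inequalities [20] and clique tree inequalities [16] generalize it in different directions.

The known polynomial time algorithms for cutting off a point that violates a comb inequality restrict either the comb or the point. They handle teeth of size two [25]; a fixed number of teeth [7]; maximum violation, first in planar support graphs [13] and then in general [6]; planar support graphs [20]; and simple combs, in which every tooth has a single vertex on one side of the handle [21, 12]. Clique trees with a fixed number of handles can be treated if the number of teeth is also fixed [7], or if the support graph is planar [9].

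Several of these algorithms, including that of Fleischer, Letchford and Lodi [12], may return an inequality that is not a comb. For strengthening a relaxation this does no harm. Finet and Drouin-Touchette [11] have now proved that finding a violated comb is NP-hard, and they note that their proof does not transfer to larger classes. We show that the freedom to return other valid inequalities gives a large saving for arbitrary combs at arbitrary points.

### 1.1 Mod-$k$ cuts and relaxed separation

We represent a constraint $s(x)\ge0$ by its slack function $s$. A *system* $\mathcal S$ is a finite collection of affine functions on $\mathbb R^d$ with integer coefficients, called *rows*. An equation is represented by two rows. We write
$$P=\{x: s(x)\ge0\text{ for all }s\in\mathcal S\},\qquad X=P\cap\mathbb Z^d,$$
and always assume that $P$ is bounded.

Fix an integer $k\ge2$. Suppose that an affine function $f$ takes integer values on $\mathbb Z^d$, all with the same residue $\kappa\in\{0,\dots,k-1\}$ modulo $k$. We then write $\lfloor f/k\rfloor$ for the affine function $(f-\kappa)/k$. It has integer coefficients, and it is nonnegative on $X$ if $f$ is. A *derivation* of *length* $h$ is a sequence of such functions

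$$c_j=\Big\lfloor \Big(\sum_{s\in\mathcal S}u_{js}\,s+\sum_{i<j}w_{ji}\,c_i\Big)\Big/k\Big\rfloor\qquad(j=1,\dots,h) \tag{4}$$

with nonnegative integer multipliers. We call the $c_j$ *cuts*. A single step may use any number of rows. Rows have *rank* zero, and the rank of $c_j$ is one more than the largest rank of a function used in its numerator.

Let $P^{[h]}$ be the set of points of $P$ that satisfy all cuts with derivations of length at most $h$. Let $P^{(r)}$ be the set of points of $P$ that satisfy all cuts of rank at most $r$.

The cuts of rank one are the mod-$k$ cuts of [6]. For $k=2$ they are the $\{0,\frac12\}$-cuts of [5]. The $\{0,\frac12\}$-cuts of (1)–(3) include all comb and DP inequalities, up to scaling and addition of degree equations [20, 12].

Given a set $Y$ and a convex set $C$, a *$(Y,C)$-separator* is an algorithm that takes a rational point $x$ and does one of two things:

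- it returns an inequality that is valid for $Y$ and violated by $x$; or
- it *accepts* $x$, which it may do only if $x\in C$.

Relaxed separation is the case in which $Y=X$ and $C$ is defined by the class of cuts in question. We write $\langle x\rangle$ for the encoding length of $x$.

### 1.2 Our results

**Theorem 1.1** *Fix $k$ and $h$. For the system (1)–(3) there is a deterministic $(X,P^{[h]})$-separator with running time $n^{O(\sqrt n)}\langle x\rangle^{O(1)}$. The inequalities it returns have encoding length polynomial in $n$.*

The case $k=2$, $h=1$ covers all comb and DP inequalities. Section 2 shows that larger $h$ covers clique trees with any fixed number of handles and arbitrarily many teeth.

Our second theorem applies to every integer program. It bounds only the rank, so a derivation may contain arbitrarily many cuts.

**Theorem 1.2** *Fix $k$ and $r$. For every explicitly given bounded system of $N$ rows in $d$ variables, each row of encoding length at most $\varphi$, there is a deterministic $(X,P^{(r)})$-separator with running time*
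$$(d+N)^{O(d^{r/(r+1)})}\,(\varphi+\langle x\rangle)^{O(1)} .$$
*The inequalities it returns have encoding length polynomial in $d$ and $\varphi$.*

**Corollary 1.3** *In either setting, let $\omega$ be a rational cost vector. Within the same time bound, with $\langle\omega\rangle$ in place of $\langle x\rangle$, one can find polynomially many inequalities valid for $X$ with the following property. The minimum of $\omega^Tx$ over $P$ and these inequalities is at least its minimum over $P^{[h]}$, respectively $P^{(r)}$.*

Thus a lower bound on tour length that is at least as strong as the bound from all comb and DP inequalities can be computed in $n^{O(\sqrt n)}$ time, for arbitrary costs. Also, if $P^{(r)}$ is the integer hull of a system, the corollary computes the integer optimal value.

**Corollary 1.4** *Fix $k$ and $r$. For the system (1)–(3) there is an $(X,P^{(r)})$-separator that runs in $n^{O(m^{r/(r+1)})}\langle x\rangle^{O(1)}$ time at points of the subtour polytope with $m$ nonzero coordinates.*

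To our knowledge, no bound of the form $2^{O(n^{1-\epsilon})}$ was known for relaxed separation of combs in general support graphs. The reduction in [11] has linear size, so such a bound for *finding a violated comb* would give one for 3-SAT on formulas with $n$ variables and clauses. Subexponential algorithms for the STSP itself have recently been announced [27, 28], but we know of no bound of this form for either problem.

For general systems, exact separation is already NP-hard when $k=2$ and $r=1$ [5]. Approximation schemes for closure bounds are known for covering and packing problems [3, 22], and for the first $\{0,\frac12\}$-closure when the right-hand side is positive [4]. Theorem 1.2 has no sign condition and loses nothing in the bound. It does require bounded denominators. Without that restriction, even programs of Chvátal rank one encode hard lattice problems [10].

Theorem 1.1 does not follow from Theorem 1.2. On a dense support graph, Corollary 1.4 gives only $n^{O(n)}$, even for $r=1$. We leave open whether all cuts of rank two can be handled in $2^{O(n^{1-\epsilon})}$ time on dense support graphs. Our algorithms use the ellipsoid method, and we make no claim about their practical speed.

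**Method.** We start from two ideas in [21, 12]. A violated cut uses few *heavy* inequalities, that is, inequalities with large slack. The *light* ones are numerous, but can be reduced to $O(n)$.

We move the threshold between light and heavy from $\frac12$ to about $1/\sqrt n$. The values of all light rows are then determined by rows of total slack $O(\sqrt n)$. We enumerate the small integer values that these rows can take, and in each case we can list all cuts that matter. This disjunction misses the tours on which the light rows take large values. We show that polynomially many disjunctions, built at suitably chosen auxiliary points, together decide the problem exactly.

We also use disjunctive programming [1], and the ellipsoid method with a routine that either cuts or accepts, as in [8]. Other borrowed tools are credited where they appear.

Section 3 gives the algorithm and states two structural theorems about the subtour polytope. Sections 4 and 5 prove these and Theorem 1.1. Section 6 proves Theorem 1.2. The remaining proofs are in the Appendix.

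## 2 Clique trees with few handles have short derivations

A *clique tree* $\mathcal K$ consists of pairwise disjoint handles and pairwise disjoint teeth, all nonempty proper subsets of $V$, whose intersection graph is a tree. Each handle meets an odd number of teeth, and each tooth contains a vertex that is in no handle. Let $t$ be the number of teeth, and let $d_T$ be the number of handles that meet the tooth $T$. The clique tree inequality has slack

$$c_{\mathcal K}=\sum_H\big(|H|-x(E(H))\big)+\sum_T\big(|T|-d_T-x(E(T))\big)-\frac{t+1}2 .$$

The next proposition counts the steps in the usual inductive proof of validity [16].

**Proposition 2.1** *If $\mathcal K$ has $p\ge1$ handles, then $c_{\mathcal K}$ has a derivation from (1)–(3) with $k=2$ and length at most $2^p-1$.*

**Proof.** A clique tree without handles is a single tooth $T$, and its slack is the row $\sigma_T$. Otherwise, let the handle $H$ meet the teeth $T_1,\dots,T_q$. Removing $H$ leaves clique trees $\mathcal K_j\ni T_j$ with $p_j$ handles, where $\sum_jp_j=p-1$. By induction each has an odd number of teeth, so $t$ is odd.

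Obtain $\mathcal K_j'$ from $\mathcal K_j$ by replacing $T_j$ with $T_j-H$. Let $F=\delta(H)-\bigcup_jE(T_j\cap H:T_j-H)$. Comparing coefficients gives

$$\sum_j\big(c_{\mathcal K_j}+c_{\mathcal K_j'}+\sigma_{T_j\cap H}\big)+\sum_{v\in H}\big(2-x(\delta(v))\big)+x(F)=2c_{\mathcal K}+1 .$$

One more step therefore derives $c_{\mathcal K}$. The total length is at most $1+2\sum_j(2^{p_j}-1)\le2^p-1$. ∎

## 3 Relaxed Separation of Mod-$k$ Cuts

### 3.1 Fixing the Light Rows

A derivation is *reduced* if all its multipliers are less than $k$. The following standard fact is proved in the Appendix.

**Lemma 3.1** *The sets $P^{[h]}$ and $P^{(r)}$ do not change if only reduced derivations are allowed.*

When we consider the last cut of a derivation, we discard the cuts on which it does not depend, directly or indirectly.

An *affine lattice* $\Lambda$ is a nonempty set consisting of the integer solutions of a system of rational equations. We define *derivations on $\Lambda$* by (4), but require each numerator to be constant modulo $k$ only on $\Lambda$. Their cuts are integer valued on $\Lambda$ and valid for $X\cap\Lambda$.

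The Hermite normal form gives, in polynomial time, either an affine bijection from some $\mathbb Z^{d'}$ onto the integer solutions, or a proof that there are none [14]. In these coordinates, derivations on $\Lambda$ are ordinary derivations. In particular, we can test whether given multipliers define one.

**Lemma 3.2** *Suppose that every row in $L\subseteq\mathcal S$ is a nonnegative constant on $\Lambda$. Take a derivation $c_1,\dots,c_h$, and replace $u_{js}$ by zero for all $j$ and all $s\in L$. The new multipliers define a derivation $\hat c_1,\dots,\hat c_h$ on $\Lambda$. Each difference $c_j-\hat c_j$ is a nonnegative integer constant on the affine hull of $\Lambda$.*

**Proof.** By induction, the old numerator $f_j$ exceeds the new numerator $\hat f_j$ on $\Lambda$ by a nonnegative integer constant. So $\hat f_j$ is constant modulo $k$ on $\Lambda$, and $c_j-\hat c_j$ is constant there. At any $z\in\Lambda$, this constant equals $\lfloor f_j(z)/k\rfloor-\lfloor\hat f_j(z)/k\rfloor\ge0$. ∎

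Once the values of the light rows are fixed, their multipliers therefore need not be searched for. We fix the values as follows.

Let $\rho\in P$ and $B\subseteq L\subseteq\mathcal S$. Suppose that $B$ *spans* $L$, meaning that the linear part of each row of $L$ is a rational combination of the linear parts of the rows of $B$. Put

$$D=\max\Big\{1,\Big\lceil\sum_{s\in B}s(\rho)\Big\rceil\Big\},\qquad \ell=\frac1D\sum_{s\in B}s. \tag{5}$$

Then $\ell\ge0$ on $P$, and $\ell(\rho)\le1$. For each nonnegative integer vector $\beta\in\mathbb Z^B$ with sum less than $4D$, let
$$\Lambda_\beta=\{z\in\mathbb Z^d:s(z)=\beta_s\text{ for all }s\in B\}.$$
Every row of $L$ is constant on $\Lambda_\beta$. We call $\Lambda_\beta$ a *cell* if it is nonempty and these constants are nonnegative. There are at most $(|B|+1)^{4D}$ cells, and they contain every $z\in X$ with $\ell(z)<4$.

### 3.2 Structure of Light Sets

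Let $\rho$ lie in the subtour polytope, and let $0<\theta\le1$. Call a set $S$ *light* if $\sigma_S(\rho)<\theta$.

The incidence vectors of the minimum cuts of a graph span a space of dimension $O(n)$. For near-minimum cuts the dimension can be quadratic [19]. Our first structural theorem shows that deleting edges of small total weight repairs this.

**Theorem 3.3** *One can find in polynomial time a set $J\subseteq E$ with $\rho(J)\le20\theta n$ such that the incidence vectors of the sets $\delta(S)-J$, for light $S$, span a space of dimension at most $18n+288\theta^2n^2$.*

The second theorem uses this to list the possible multipliers on all rows that are not fixed.

**Theorem 3.4** *Fix integers $K\ge2$ and $M\ge1$. Let $\mathcal S$ be the system (1)–(3), and let $\rho\in P$ be rational. In $n^{O(\sqrt n)}\langle\rho\rangle^{O(1)}$ time one can find sets $B\subseteq L\subseteq\mathcal S$ of polynomial size and a list of $n^{O(\sqrt n)}$ vectors with the following properties.*

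*(a) $B$ spans $L$, and $\sum_{s\in B}s(\rho)=O(\sqrt n)$.*

*(b) Let $y\in\mathbb Z_K^{\mathcal S}$. If the linear part of $\sum_sy_ss$ vanishes modulo $K$ and $\sum_{s:\,y_s\ne0}s(\rho)<M$, then the restriction of $y$ to $\mathcal S-L$ is in the list.*

### 3.3 The Separation Algorithm

In this subsection $\mathcal S$ is any system with $P$ nonempty and bounded. We assume a subroutine that finds a violated row when there is one. We use three consequences of the ellipsoid method, all proved in the Appendix. Subroutine calls count as single steps.

**Lemma 3.5** *Suppose that a routine, given a rational point of $\mathbb R^d$, either stops or returns an inequality of length at most $\varphi$ that the point violates. In time polynomial in $d$ and $\varphi$, one can query the routine until it stops or the inequalities it has returned have no common solution.*

**Lemma 3.6** *Let $P_1,\dots,P_q$ be obtained from $P$ by adding explicit inequalities. Suppose that these inequalities and the rows have length at most $\varphi$. If $x\notin\operatorname{conv}\bigcup_jP_j$, one can find in polynomial time an inequality that is violated by $x$ and valid for every $P_j$. Its length is polynomial in $d$ and $\varphi$ alone.*

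**Lemma 3.7** *Given an $(X_j,C)$-separator for each of $X_1,\dots,X_q\subseteq X$, there is a $(\bigcup_jX_j,C)$-separator. If the rows and the outputs of the given separators have length at most $\varphi$, it runs in time polynomial in $d,\varphi,q,\langle x\rangle$. Its output length is polynomial in $d$ and $\varphi$ alone.*

Let $\mathcal I$ be a set of cuts. For a point $\rho$, put
$$C_\rho=\{x: c(x)\ge0\text{ for every }c\in\mathcal I\text{ with }c(\rho)<0\}.$$
A *disjunction at $\rho$* with $q$ terms consists of:

- an affine function $\ell$ with $\ell\ge0$ on $P$ and $\ell(\rho)\le1$;
- sets $X_1,\dots,X_q\subseteq X$ that together contain every $z\in X$ with $\ell(z)<4$;
- an $(X_j,C_\rho)$-separator for each $j$.

The sets $X_j$ are accessed only through their separators.

**Theorem 3.8** *Let $C_0\subseteq P$ be convex, and let $M$ be a positive integer such that $c\ge-M$ on $C_0$ for all $c\in\mathcal I$. Suppose that we have an $(X,C_0)$-separator, and a procedure that builds a disjunction with at most $q$ terms at any rational $\rho\in C_0$. Let $\varphi$ bound the lengths of the rows, the functions $\ell$, and the outputs of all these separators.*

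*Then there is an $(X,C^*)$-separator for $C^*=\{x\in P:c(x)\ge0\text{ for all }c\in\mathcal I\}$. On input $x^*$, its running time and the lengths of the points passed to subroutines are polynomial in $d,\varphi,q,\log M,\langle x^*\rangle$. Its output length is polynomial in $d$ and $\varphi$ alone.*

The algorithm is in Figure 1. It considers decompositions $x^*=\lambda\rho+(1-\lambda)g$ in which $g$ is accepted by the terms found so far. The remainder $\rho$ then violates every cut that $x^*$ violates. So a disjunction at $\rho$ is also useful for $x^*$, although different rows may be light at the two points.

The variables are $\lambda$ and $y=\lambda\rho$. For an affine function $f$, the inequalities $\lambda f(\rho)\ge0$ and $(1-\lambda)f(g)\ge0$ are linear in $(\lambda,y)$. We call them the *homogenized* forms of $f(\rho)\ge0$ and $f(g)\ge0$. The notation $y\in\lambda P$ refers to the homogenized rows. It forces $y=0$ when $\lambda=0$.

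> **RelaxedSep**$(x^*)$
>
> 1. If $x^*\notin P$, return a violated row.
> 2. Let $\nu$ be a common denominator of $x^*$. Put $R=\lceil\log_2(2M\nu)\rceil$ and $\varepsilon=2^{-R}$.
> 3. For $t=1,\dots,R+1$, let $Y_{t-1}$ be the union of the terms stored in phases $1,\dots,t-1$. Phase $t$ applies Lemma 3.5 to the following routine on queries $(\lambda,y)$.
>    - (a) Check $y\in\lambda P$ and $x^*-y\in(1-\lambda)P$. Check $\varepsilon\le\lambda\le1$ if $t\le R$, and $0\le\lambda\le\varepsilon$ if $t=R+1$. If a constraint fails, answer with it.
>    - (b) If $\lambda<1$, run the separator for $Y_{t-1}$ from Lemma 3.7 on $g=(x^*-y)/(1-\lambda)$. If it returns an inequality, answer with the homogenized form.
>    - (c) If $\lambda>0$, run the $(X,C_0)$-separator on $\rho=y/\lambda$. If it returns an inequality, answer with the homogenized form.
>    - (d) If $t=R+1$, stop and accept $x^*$. Otherwise build and store a disjunction at $\rho$, and answer with the homogenized form of $\ell(\rho)\ge2$.
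> 4. Use Lemma 3.6 to separate $x^*$ from the polytopes $G_1,\dots,G_{R+1}$ defined in (6).

*Figure 1: The relaxed separation algorithm.*

**Proof of Theorem 3.8.** Let $C=C_{x^*}$.

*The stored separators accept only points of $C$.* Suppose that this holds for the phases before $t$. When step (d) is reached in a phase $t\le R$, we have $\lambda>0$, and either $\lambda=1$ or $g\in C$. If $c\in\mathcal I$ and $c(x^*)<0$, then $\lambda c(\rho)\le c(x^*)<0$. Hence $C_\rho\subseteq C$. The answer in (d) is violated by the query, because $\ell(\rho)\le1$.

*Acceptance is correct.* Suppose that $x^*$ is accepted and that $c(x^*)<0$ for some $c\in\mathcal I$. Since $c$ has integer coefficients, $c(x^*)\le-1/\nu$. But $g\in C$, and either $\lambda=0$ or $\rho\in C_0$. So $c(x^*)\ge-M\varepsilon>-1/\nu$, a contradiction.

*The polytopes in step 4 cover $X$.* Suppose that step 4 is reached, so that every phase ends with an infeasible system. We use the following notation.

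- $\hat P$ is $P$ with all inequalities returned by the separator in (c). It contains $X$.
- $P_{t-1}$ is $P$ with the inequalities returned by the separator in (b) during phase $t$. It contains $Y_{t-1}$.
- $\mathcal L_t$ is the set of functions $\ell$ stored in phase $t$.

For $1\le t\le R+1$, define

$$G_t=\hat P\ \cap\ \{x:\ell(x)\ge4\text{ for all }\ell\in\mathcal L_1\cup\dots\cup\mathcal L_{t-1}\}\ \cap\ \bigcap_{i=t}^{R}P_i. \tag{6}$$

Given $z\in X$, let $t$ be the first index such that $\ell(z)<4$ for some $\ell\in\mathcal L_t$. Then $z\in Y_i$ for all $i\ge t$, so $z\in G_t$. If there is no such index, then $z\in G_{R+1}$.

*The point $x^*$ lies outside their convex hull.* Suppose that $x^*=\sum_t\alpha_tg_t$ is a convex combination, with $g_t\in G_t$ whenever $\alpha_t>0$. Put
$$\lambda_t=\sum_{j\ge t}\alpha_j,\qquad y_t=\sum_{j\ge t}\alpha_jg_j .$$
Every $G_j$ lies in $\hat P$, and $G_j\subseteq P_{t-1}$ for $j<t$. Therefore $(\lambda_t,y_t)$ satisfies all answers given in steps (a)–(c) of phase $t$, except possibly the bounds on $\lambda$.

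Let $t\le R$ and $\lambda_t\ge\varepsilon$. Since phase $t$ ended in infeasibility, $(\lambda_t,y_t)$ violates an answer from (d). So for some $\ell\in\mathcal L_t$,
$$2\lambda_t>\sum_{j\ge t}\alpha_j\ell(g_j)\ge4\lambda_{t+1}.$$
Here we used $\ell\ge0$ on $G_t$ and $\ell\ge4$ on $G_j$ for $j>t$.

The nonincreasing sequence $\lambda_t$ thus starts at $1$ and halves at each step until it is below $\varepsilon$. It follows that $\lambda_{R+1}\le\varepsilon$. But then $(\lambda_{R+1},y_{R+1})$ satisfies every answer of phase $R+1$, a contradiction. So step 4 returns a violated inequality that is valid for $X$.

*Running time.* By Lemma 3.7, the answers in each phase have length polynomial in $d,\varphi,\log M,\langle x^*\rangle$, however many terms are stored. Each phase works in dimension $d+1$. So the number of disjunctions built is polynomial in the same parameters, and the time bound follows from Lemmas 3.5–3.7. The inequalities that define the $G_t$ have length polynomial in $d$ and $\varphi$ alone. By Lemma 3.6, so does the output. ∎

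## 4 Proof of Theorem 3.3

We group the light sets into crossing components and build each component one set at a time. A potential function bounds the weight of the edges that must be deleted. Crossing components and their atoms are standard in the study of near-minimum cuts [2]. Lemmas 4.1 and 4.2 are versions of known facts about them, and we include proofs.

Fix $v_0\in V$, and let $\mathcal F$ be the family of light sets that avoid $v_0$. It represents all light cuts. The minimum cut of $\rho$ has value 2, and all cuts within a fixed factor of the minimum can be listed in polynomial time [24]. So $\mathcal F$ can be computed.

Sets $S$ and $T$ *cross* if $S\cap T$, $S-T$, $T-S$ and $V-(S\cup T)$ are all nonempty. A set *splits* $A$ if it contains some but not all vertices of $A$. The *atoms* of a family are the maximal subsets of $V$ that no member splits. A family is *connected* if its crossing graph is connected. The *components* of $\mathcal F$ are those of its crossing graph.

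**Lemma 4.1** *If $S$ crosses no member of a connected family, then $S$ or $V-S$ lies in an atom of that family.*

**Proof.** Each member fails to split $S$ or fails to split $V-S$. A member of the first kind has one side inside $V-S$. A member of the second kind has one side inside $S$. So a member of the first kind cannot cross a member of the second kind. By connectivity, all members are of the first kind or all are of the second. ∎

**Lemma 4.2** *The components of $\mathcal F$ with at least two members have at most $2n$ atoms in total.*

**Proof.** Let $U_{\mathcal C}$ be the union of the members of a component $\mathcal C$. The atom containing $v_0$ is $V-U_{\mathcal C}$. By Lemma 4.1, a member of another component $\mathcal C'$ either contains $U_{\mathcal C}$ or lies in an atom of $\mathcal C$.

Suppose that $U_{\mathcal C}$ does not lie in an atom of $\mathcal C'$. Then some $S\in\mathcal C'$ splits $U_{\mathcal C}$, so $S$ lies in an atom $A\subseteq U_{\mathcal C}$ of $\mathcal C$. A member of $\mathcal C'$ that crosses $S$ meets $A$ and does not contain $U_{\mathcal C}$, so it also lies in $A$. By connectivity, $U_{\mathcal C'}\subseteq A$. Thus, of any two components, the union of one lies in an atom of the other.

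Let $\mathcal C$ have $p_{\mathcal C}$ atoms. Consider the vectors in $\mathbb R^V$ that are constant on its atoms, vanish outside $U_{\mathcal C}$, and have sum zero. They form a space of dimension $p_{\mathcal C}-2$. By the previous paragraph, the spaces of different components are orthogonal. Hence $\sum_{\mathcal C}(p_{\mathcal C}-2)\le n$. A component with at least two members has $p_{\mathcal C}\ge4$, and so $p_{\mathcal C}\le2(p_{\mathcal C}-2)$. ∎

**Lemma 4.3** *A component with $p$ atoms contains a sequence $S_1,\dots,S_t$, with $t<p$, that has the same atoms and in which each set after the first crosses an earlier one.*

**Proof.** Start with any member. While possible, append a member that crosses a chosen set and splits a current atom. Each step creates an atom, so $t<p$.

Suppose that at the end some member splits a current atom. By connectivity, there are crossing members $S$ and $T$ such that $S$ splits a current atom and $T$ does not. Since $S$ was not appended, it crosses no chosen set. By Lemma 4.1, $S$ or $V-S$ lies in a current atom. Then $T$ does not split that side of $S$, contrary to the fact that they cross. ∎

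**The deleted edges.** Fix a component with at least two members and $p$ atoms, and take the sequence from Lemma 4.3. Let $\mathcal A_i$ be the set of atoms of $S_1,\dots,S_i$. Let $Q_i$ be the set of edges that join different atoms of $\mathcal A_i$. Our potential is

$$\Delta_i=\rho(Q_i)-|\mathcal A_i|=\sum_{A\in\mathcal A_i}\sigma_A(\rho)\ge0 .$$

Initially $\Delta_1<2\theta$.

For $i\ge2$, write $S=S_i$, and let $T$ be an earlier set that crosses $S$. For each side $W\in\{T,V-T\}$, put $H_W=E(W\cap S:W-S)$. Then
$$\rho(H_W)=1+\sigma_{W\cap S}(\rho)+\sigma_{W-S}(\rho)-\sigma_W(\rho)>1-\theta .$$
The cut $\delta(S)$ has weight less than $2+2\theta$. It is the disjoint union of $H_T$, $H_{V-T}$ and $\delta(S)\cap\delta(T)$. Consequently,

$$\rho(H_W)<1+3\theta,\qquad \rho(\delta(S)\cap\delta(T))<4\theta. \tag{7}$$

Every atom of $\mathcal A_{i-1}$ lies in one of the two sides. Let $q_W$ be the number of those in $W$ that $S$ splits, and call $W$ *active* if $q_W\ge1$. We put into $J$ the edges of $\delta(S)\cap\delta(T)$, and the edges of $H_W\cap Q_{i-1}$ for each active $W$. This ensures:

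$(*)$ *every edge of $\delta(S)\cap Q_{i-1}$ with an end in an atom split by $S$ belongs to $J$.*

**Their weight.** An inactive side contributes nothing to $\Delta_i-\Delta_{i-1}$. By (7), an active side contributes
$$\rho(H_W-Q_{i-1})-q_W<3\theta-\rho(H_W\cap Q_{i-1})-(q_W-1).$$
Summing over all steps and using $\Delta_t\ge0$ gives

$$\sum_{i\ge2}\ \sum_{W\text{ active}}\big(\rho(H_W\cap Q_{i-1})+q_W-1\big)\le2\theta+6\theta(t-1)\le6\theta p. \tag{8}$$

By (7) and (8), the component adds weight at most $10\theta p$ to $J$. Lemma 4.2 gives $\rho(J)\le20\theta n$.

Let $q_i=q_T+q_{V-T}$ be the number of atoms split in step $i$, and put $e_i=\max\{q_i-2,0\}$. By (8) and Lemma 4.2, the sum of the $e_i$ over all steps of all components is at most $12\theta n$.

**The dimension.** Call a pair of atoms of $\mathcal A_i$ a *link* if an edge outside $J$ joins them. There is at most one link when $i=1$. Step $i$ creates at most $q_i$ links between the two parts of a split atom.

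By $(*)$, an old link with at most one split atom gives a single new link. An old link with two split atoms gives at most two, one inside $S$ and one outside. So the number of links grows by at most
$$q_i+\binom{q_i}2\le q_i^2\le8+2e_i^2 .$$
Over all components with at least two members, the final number of links is at most $16n+2(12\theta n)^2$.

If $S$ belongs to such a component, then $\delta(S)-J$ is a disjoint union of sets $E(A:A')-J$, where $\{A,A'\}$ is a final link of that component. The remaining members of $\mathcal F$ form a laminar family, so there are at most $2n$ of them. The dimension is therefore at most $18n+288\theta^2n^2$. Every step of the construction takes polynomial time. ∎

## 5 Proofs of Theorems 3.4 and 1.1

The edges of small weight may carry almost all of $\rho$, so we cannot fix them all. Instead we show that their multipliers form a word in a translate of a code of size $2^{O(n)}$. We recover this word from an information set on which it is sparse.

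The use of information sets goes back to Prange [26]. The greedy packing below is an analogue of the forest decomposition of Nagamochi and Ibaraki [23], and the averaging argument is that of Karger [17]. Related decompositions of codes appear in [18].

**Proof of Theorem 3.4.** Put $\theta=1/\lceil\sqrt n\rceil$, and take $J$ from Theorem 3.3. Write $\chi^F$ for the incidence vector of $F$. We have

$$2\chi^{E(S)}=\sum_{v\in S}\chi^{\delta(v)}-\chi^{\delta(S)}. \tag{9}$$

Restrict the linear parts of the degree rows and of the rows $\sigma_S$, for light $S$, to $E-J$. By (9) and Theorem 3.3, these integer vectors generate a lattice of rank $O(n)$. Its image modulo $K$ is a group $\Gamma\subseteq\mathbb Z_K^{E-J}$ with $\log_2|\Gamma|=O(n)$.

*Information sets.* Let $E'\subseteq E-J$. An *information set* for $E'$ is a set $I\subseteq E'$ such that every member of $\Gamma$ that vanishes on $I$ vanishes on $E'$.

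To find one, start with $I=\emptyset$. While some $\gamma\in\Gamma$ vanishes on $I$ but not on $E'$, add an edge $e\in E'$ with $\gamma_e\ne0$. Each addition at least halves the subgroup that vanishes on $I$, so $|I|=O(n)$. The tests are systems of linear congruences, and take polynomial time.

*Packing them.* Give each edge $e\in E-J$ capacity $\rho_e$. In iteration $j$, find an information set $I_j$ for the edges whose remaining capacity is positive. Subtract the largest possible amount $\mu_j$ from the capacities on $I_j$, subject to nonnegativity and to $\sum_{i\le j}\mu_i\le\theta$. Stop when the sum reaches $\theta$. Every iteration except the last exhausts an edge, so there are at most $|E|+1$ iterations.

Let $F$ be the set of edges of $E-J$ with final capacity zero, and put $E^+=E-J-F$. Then
$$\rho(F)\le\sum_j\mu_j|I_j|=O(\theta n),\qquad \sum_{j:\,e\in I_j}\mu_j\le\rho_e\quad(e\in E-J).$$
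Moreover, the values of a member of $\Gamma$ on any one $I_j$ determine its values on $E^+$.

*Part (a).* Let $L$ consist of the degree rows, the rows $x_e$ for $e\in J\cup F$, and the rows $\sigma_S$ for light $S$. Let $B$ consist of the rows of the first two kinds, together with $O(n)$ light rows $\sigma_S$ whose vectors $\chi^{\delta(S)-J}$ form a basis of the space in Theorem 3.3. By (9), $B$ spans $L$. Its total slack at $\rho$ is
$$\rho(J)+\rho(F)+O(\theta n)=O(\sqrt n).$$

*Part (b).* The rows outside $L$ are the heavy subtour rows, meaning those with $\sigma_S(\rho)\ge\theta$, and the rows $x_e$ for $e\in E^+$. Let $y$ satisfy the hypotheses of (b).

Fewer than $M/\theta$ heavy subtour rows have $y_s\ne0$. Each of them has $\rho(\delta(S))<2+2M$, and all such sets can be listed in polynomial time [24]. We enumerate the $n^{O(\sqrt n)}$ choices of these rows and their multipliers.

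Let $\eta$ be the linear part of their combination, restricted to $E-J$. Since the linear part of $\sum_sy_ss$ vanishes modulo $K$, there is a $\gamma\in\Gamma$ such that

$$y_e+\eta_e+\gamma_e\equiv0\pmod K\qquad(e\in E-J), \tag{10}$$

where $y_e$ is the multiplier of the row $x_e$. Now
$$\sum_j\mu_j\,|\{e\in I_j:y_e\ne0\}|\le\sum_{e:\,y_e\ne0}\rho_e<M .$$
As $\sum_j\mu_j=\theta$, some $I_j$ contains fewer than $M/\theta$ edges with $y_e\ne0$. We enumerate the $n^{O(\sqrt n)}$ choices of $j$, these edges, and their multipliers.

By (10), the correct choice determines $\gamma$ on $I_j$. Solving linear congruences gives $\gamma$ on $E^+$, and (10) then gives $y$ on $E^+$. ∎

**Proof of Theorem 1.1.** Let $\mathcal I$ be the set of cuts with reduced derivations of length at most $h$. Put $K=k^h$ and $M=(2k)^h$. We apply Theorem 3.8 with $C_0=P$, which can be separated by a minimum cut computation.

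*Unfolding a derivation.* Consider a reduced derivation $c_1,\dots,c_t$ with $t\le h$, in which $c_t$ depends on all earlier cuts. Define nonnegative integer vectors indexed by $\mathcal S$ by

$$U_j=k^{j-1}u_j+\sum_{i<j}w_{ji}\,k^{j-1-i}\,U_i. \tag{11}$$

Induction on (4) gives
$$c_j=k^{-j}\sum_sU_{js}\,s-b_j,\qquad 0\le b_j\le1+\sum_{i<j}b_i\le2^{j-1}.$$
In particular, $c_t\ge-M$ on $P$, as Theorem 3.8 requires.

*Listing the violated derivations.* Let $\rho\in P$ and $c_t(\rho)<0$. Then $\sum_sU_{ts}s(\rho)<M$. The support of each $U_j$ lies in that of $U_t$, and the linear part of each $c_j$ is integral. So every vector
$$y_j=k^{h-j}U_j\bmod K$$
satisfies the hypotheses of Theorem 3.4(b).

The entry $y_{js}$ determines $U_{js}$ modulo $k^j$. Given the multipliers $w$ and the entries $U_{is}$ for $i<j$, equation (11) then determines $u_{js}\in\{0,\dots,k-1\}$, and hence $U_{js}$.

We therefore enumerate $t$, the multipliers $w$, and $t$ vectors from the list of Theorem 3.4. This gives $n^{O(\sqrt n)}$ patterns of multipliers. They include the pattern of every reduced derivation of length at most $h$ of a cut violated by $\rho$, with its multipliers on $L$ replaced by zero.

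*The disjunction.* Use $B$ and $L$ from Theorem 3.4 to form $\ell$ and the cells as in (5). There are $n^{O(\sqrt n)}$ cells. The terms of the disjunction are the sets $X\cap\Lambda_\beta$.

For each cell, keep the patterns that define derivations on $\Lambda_\beta$. Their cuts are valid for $X\cap\Lambda_\beta$ and have polynomial length. The separator for the cell checks the equations $s=\beta_s$, for $s\in B$, and all these cuts. It returns a violated inequality if it finds one, and accepts otherwise. By Lemma 3.2, an accepted point satisfies every cut of $\mathcal I$ that $\rho$ violates. So it lies in $C_\rho$.

Building the disjunction and running any of its separators takes $n^{O(\sqrt n)}$ time, times a polynomial in the lengths of the points involved. Theorem 3.8 and Lemma 3.1 complete the proof. ∎

## 6 Proof of Theorem 1.2

A derivation of bounded rank may contain many cuts, so we can no longer list derivations. Instead we show that fixing the light rows lowers the rank by one. The first lemma extends the usual slack bound for a violated $\{0,\frac12\}$-cut [5].

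**Lemma 6.1** *Let $c$ have rank at most $r$ in a reduced derivation, and suppose that $c$ depends on all the other cuts of the derivation. If $\rho\in P$ violates $c$ and satisfies the other cuts, then $\sum_su_{js}s(\rho)<k^r$ for every $j$.*

**Proof.** Suppose that a cut has value less than $k^i-1$ at $\rho$. Its numerator then has value less than $k(k^i-1)+(k-1)=k^{i+1}-1$. All terms of the numerator are nonnegative at $\rho$, so each function used in it also has value less than $k^{i+1}-1$.

Start from $c$ with $i=0$. Every cut is reached in at most $r-1$ steps, so every numerator has value less than $k^r$. ∎

We prove the following statement by induction on $r$. Theorem 1.2 is the case $a=\lceil d^{1/(r+1)}\rceil$.

**Lemma 6.2** *Fix $k$ and $r\ge0$, and let $1\le a\le d$ be an integer. For bounded systems with at most $d$ variables and $N$ rows of length at most $\varphi$, there is an $(X,P^{(r)})$-separator with running time*
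$$\Big((d+1)^{d/a}\,(N+1)^{a^r}\,(\varphi+\langle x\rangle)\Big)^{O(1)}$$
*and output length polynomial in $d$ and $\varphi$. The exponents depend only on $k$ and $r$.*

**Proof.** If $r=0$, if there are no variables, or if the input point lies outside $P$, it suffices to check the rows.

Otherwise let $\mathcal I$ be the set of cuts of rank at most $r$ in reduced derivations, and let $C_0=P^{(r-1)}$. Induction supplies an $(X,C_0)$-separator. The numerator of each cut in $\mathcal I$ is nonnegative on $C_0$, so we may take $M=1$ in Theorem 3.8. It remains to build a disjunction at a point $\rho\in C_0$.

*The cells.* Let $L=\{s\in\mathcal S:s(\rho)<1/a\}$. Choose a set $B\subseteq L$ of at most $d$ rows that spans $L$. Then $D\le2d/a$ in (5), so there are $(d+1)^{O(d/a)}$ cells.

For a cell $\Lambda_\beta$, let $\mathcal S_\beta$ consist of $\mathcal S$ and all rank-one cuts on $\Lambda_\beta$ whose multipliers are less than $k$ and at most $k^ra$ of whose multipliers are nonzero. Write $\mathcal S_\beta$ in lattice coordinates for $\Lambda_\beta$. It is a bounded system with at most $d$ variables and $(N+1)^{O(a)}$ rows. Each row has length polynomial in $d$ and $\varphi$.

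*The separator for a cell.* First check the equations $s=\beta_s$ for $s\in B$. If they hold, run the separator of rank $r-1$ for $\mathcal S_\beta$, which exists by induction. Translate any returned inequality into the original coordinates. It is valid for $X\cap\Lambda_\beta$, since all rows of $\mathcal S_\beta$ are.

Suppose that this separator accepts $x$, and let $c\in\mathcal I$ be violated by $\rho$. The other cuts in the derivation of $c$ have rank at most $r-1$, so $\rho$ satisfies them. By Lemma 6.1, each step uses fewer than $k^ra$ rows outside $L$.

Apply Lemma 3.2 to this derivation. Every cut of rank one becomes a row of $\mathcal S_\beta$. The final function $\hat c$ therefore has rank at most $r-1$ with respect to $\mathcal S_\beta$. Hence $c(x)\ge\hat c(x)\ge0$, and $x\in C_\rho$.

*Running time.* The separator for a cell has rank $r-1$ and $N'=(N+1)^{O(a)}$ rows, and
$$(N'+1)^{a^{r-1}}=(N+1)^{O(a^r)} .$$
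By Theorem 3.8, the number of subroutine calls and the lengths of their input points are polynomial in $(d+1)^{d/a}$, $\varphi$ and $\langle x\rangle$. This gives the stated time. The output length is a composition of a fixed number of polynomials in $d$ and $\varphi$. ∎

## References

[1] E. Balas. Disjunctive programming. *Annals of Discrete Mathematics* 5:3–51, 1979.

[2] A. A. Benczúr and M. X. Goemans. Deformable polygon representation and near-mincuts. *Math. Oper. Res.* 33:701–717, 2008.

[3] D. Bienstock and M. Zuckerberg. Approximate fixed-rank closures of covering problems. *Math. Program.* 105:9–27, 2006.

[4] L. Brandl and A. S. Schulz. Primal separation and approximation for the $\{0,1/2\}$-closure. arXiv:2311.03909, 2023.

[5] A. Caprara and M. Fischetti. $\{0,\frac12\}$-Chvátal-Gomory cuts. *Math. Program.* 74:221–235, 1996.

[6] A. Caprara, M. Fischetti and A. N. Letchford. On the separation of maximally violated mod-$k$ cuts. *Math. Program.* 87:37–56, 2000.

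[7] R. Carr. Separating clique trees and bipartition inequalities having a fixed number of handles and teeth in polynomial time. *Math. Oper. Res.* 22:257–265, 1997.

[8] R. D. Carr, L. K. Fleischer, V. J. Leung and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. *Proc. SODA*, 2000.

[9] W. J. Cook, D. G. Espinoza and M. Goycoolea. Generalized domino-parity inequalities for the symmetric traveling salesman problem. *Math. Oper. Res.* 35:479–493, 2010.

[10] A. Del Pia. 0/1 integer programming over polytopes of Chvátal rank one is as hard as lattice problems. arXiv:2610.10911, 2026.

[11] Y. Finet and V. Drouin-Touchette. Separating comb inequalities is NP-hard. arXiv:2610.09065, 2026.

[12] L. K. Fleischer, A. N. Letchford and A. Lodi. Polynomial-time separation of a superclass of simple comb inequalities. *Math. Oper. Res.* 31:696–713, 2006. See also the earlier extended abstract on simple domino parity inequalities.

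[13] L. Fleischer and É. Tardos. Separating maximally violated comb inequalities in planar graphs. *Math. Oper. Res.* 24:130–148, 1999.

[14] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[15] M. Grötschel and M. W. Padberg. On the symmetric travelling salesman problem I: Inequalities. *Math. Program.* 16:265–280, 1979.

[16] M. Grötschel and W. R. Pulleyblank. Clique tree inequalities and the symmetric travelling salesman problem. *Math. Oper. Res.* 11:537–569, 1986.

[17] D. R. Karger. Minimum cuts in near-linear time. *J. ACM* 47:46–76, 2000.

[18] S. Khanna, A. Putterman and M. Sudan. Code sparsification and its applications. *Proc. SODA*, 2024.

[19] T. Lee, T. Li, M. Santha and S. Zhang. On the cut dimension of a graph. *Proc. CCC*, 2021.

[20] A. N. Letchford. Separating a superclass of comb inequalities in planar graphs. *Math. Oper. Res.* 25:443–454, 2000.

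[21] A. N. Letchford and A. Lodi. Polynomial-time separation of simple comb inequalities. *Proc. IPCO*, 2002.

[22] M. Mastrolilli. High degree sum of squares proofs, Bienstock-Zuckerberg hierarchy and Chvátal-Gomory cuts. arXiv:1709.07966, 2017.

[23] H. Nagamochi and T. Ibaraki. A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph. *Algorithmica* 7:583–596, 1992.

[24] H. Nagamochi, K. Nishimura and T. Ibaraki. Computing all small cuts in an undirected network. *SIAM J. Discrete Math.* 10:469–481, 1997.

[25] M. W. Padberg and M. R. Rao. Odd minimum cut-sets and $b$-matchings. *Math. Oper. Res.* 7:67–80, 1982.

[26] E. Prange. The use of information sets in decoding cyclic codes. *IRE Trans. Inform. Theory* 8:5–9, 1962.

[27] A subexponential-time algorithm for the traveling salesperson problem. arXiv:2612.27184, 2026.

[28] A randomized subexponential algorithm for TSP with arbitrary real weights. arXiv:2612.29550, 2026.

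## Appendix

We use the following result from [14, Sections 6.4–6.5]. Let a polyhedron in $\mathbb R^d$ be defined by inequalities of length at most $\varphi$ and be given by a separation oracle. In oracle time polynomial in $d$ and $\varphi$, one can find a point in it or prove it empty. If it is pointed, one can also find an optimal vertex for any rational objective with a finite optimum, in oracle polynomial time.

**Proof of Lemma 3.1:** Given a derivation $c_1,\dots,c_h$, we construct a reduced derivation $c_1',\dots,c_h'$. We maintain that each $c_j$ is a nonnegative integer combination of the constant $1$, the rows, and those $c_i'$ with $i\le j$ whose rank is at most that of $c_j$.

Substitute the combinations already obtained into the numerator of $c_j$. Write each multiplier of a row or of a cut $c_i'$ as $k\alpha+\alpha'$, with $0\le\alpha'<k$. The numerator becomes $kg+f+b$. Here $g$ and $f$ are the combinations with multipliers $\alpha$ and $\alpha'$, and $b$ is a nonnegative integer.

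The function $f$ is constant modulo $k$, so we may put $c_j'=\lfloor f/k\rfloor$. Then $c_j-g-c_j'$ is a nonnegative integer constant. All functions used in $f$ and $g$ have rank less than that of $c_j$, which completes the induction. ∎

**Proof of Lemma 3.5:** Run the nonemptiness algorithm of [14] with the routine as its oracle, and reuse the answer if a query is repeated. If the algorithm outputs a point, query that point as well.

Take any finite initial part of the run during which the routine does not stop. Let $Q$ be defined by all inequalities returned in that part. The answers are correct answers of a separation oracle for $Q$, and $Q$ is defined by inequalities of length at most $\varphi$. So the run obeys the polynomial time bound, and its conclusion is correct for $Q$. It cannot end with a point of $Q$, since the last answer cuts that point off. Thus, unless the routine stops, $Q$ is empty. ∎

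**Proof of Lemma 3.6:** If all $P_j$ are empty, return $-1\ge0$. Otherwise maximize $a^Tx-a_0$ subject to $\|a\|_\infty\le1$ and to $a^Tz\le a_0$ for every vertex $z$ of every $P_j$.

These constraints define a pointed polyhedron, and each has length polynomial in $d$ and $\varphi$. They can be separated by optimizing over each $P_j$. The optimum is finite and positive. An optimal vertex is the required inequality, and its length is polynomial in $d$ and $\varphi$. ∎

**Proof of Lemma 3.7:** If $q=0$, return $-1\ge0$. Otherwise apply Lemma 3.5 in the variables $(\lambda_j,y_j)$, for $j=1,\dots,q$. The routine first checks
$$\lambda_j\ge0,\qquad y_j\in\lambda_jP,\qquad\sum_j\lambda_j=1,\qquad\sum_jy_j=x .$$
It then runs the $j$th separator on $y_j/\lambda_j$, for each $j$ with $\lambda_j>0$, and answers with the homogenized form of any returned inequality. If all these points are accepted, then $x\in C$ by convexity, and we accept $x$.

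If the process ends in infeasibility, let $P_j\supseteq X_j$ be $P$ with the inequalities returned by the $j$th separator. A representation of $x$ as a convex combination of points of the $P_j$ would satisfy every answer. So none exists, and Lemma 3.6 applies. ∎

**Proof of Corollary 1.3:** Let $C$ be $P^{[h]}$ or $P^{(r)}$, and read a minimum over the empty set as $+\infty$. We may assume that $P\ne\emptyset$. The *current program* minimizes $\omega^Tx$ over $P$ and all inequalities returned so far by the separator. These have polynomial length. So every finite value of the current program has denominator at most some computable $\Delta$, with $\log\Delta$ polynomial.

To *test* a rational number $\tau$, apply Lemma 3.5 to the routine that checks $x\in P$ and $\omega^Tx\le\tau$, and then calls the separator. If a point is accepted, the test succeeds, and $\min_C\omega^Tx\le\tau$. Otherwise it fails, and the current program has value greater than $\tau$.

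First test $\tau^+=\max_P\omega^Tx$. If the test fails, the current program is infeasible and we are done. Otherwise start from $\tau^-=\min_P\omega^Tx-1$ and bisect until $\tau^+-\tau^-<1/\Delta^2$. Throughout, $\min_C\omega^Tx\le\tau^+$, and the current value $\zeta$ exceeds $\tau^-$.

If $\zeta\ge\tau^+$, we are done. If not, test $\zeta$. Success gives $\min_C\omega^Tx\le\zeta$. Failure raises the current value by at least $1/\Delta^2$, and so above $\tau^+$. Only polynomially many inequalities are generated. ∎

**Proof of Corollary 1.4:** If the input $x^*$ lies outside the subtour polytope, return a violated row. Otherwise let $E^*$ be its support. Form a system $\mathcal S^*$ in the variables $x_e$, for $e\in E^*$, by setting all other variables to zero in the degree rows, the nonnegativity rows, and the rows $\sigma_S$ with $\sigma_S(x^*)<k^r$. This bounded system has $m$ variables and can be listed in polynomial time [24]. Apply Theorem 1.2 to it.

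Suppose that $x^*\notin P^{(r)}$. Among the violated cuts in reduced derivations, choose one of least rank. By Lemma 6.1, every row used in its derivation has slack less than $k^r$ at $x^*$. Apply Lemma 3.2 with $L=\{x_e:e\notin E^*\}$, on the lattice where these rows vanish. It shows that $x^*$ violates a cut of rank at most $r$ for $\mathcal S^*$. Hence the separator accepts only if $x^*\in P^{(r)}$.

Suppose instead that it returns $f\ge0$. This inequality is valid for all tours contained in $E^*$. Let $b$ be the sum of the absolute values of the coefficients of $f$, including its constant term. Then $f(x)+b\,x(E-E^*)\ge0$ is valid for all tours and is violated by $x^*$. ∎
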